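# THE PRICE OF STABILITY IN ESTIMATION OF A FUNCTION WITH DISCONTINUITIES

Claude

*Autonomous unpublished manuscript*

We consider regression with Gaussian errors of known level $\sigma$. An estimator is called $L$-stable if the fitted values are an $L$-Lipschitz function of the data in the Euclidean norm. Least squares with any fixed convex penalty is 1-stable.

For an arbitrary design and $L>1$, we show that every estimator for the noise level $\sigma L/(L-1)$ can be replaced by an $L$-stable estimator for the level $\sigma$ whose summed quadratic risk is at most 8 times as large at every function. The level $\sigma L/(L-1)$ cannot be lowered. On any star-shaped class and for $1<L\le2$, stability increases the minimax risk by a factor of at most $4+6\log(L/(L-1))$. For a single jump between two fixed known levels, the minimax risk is at most $16\sigma^2$, while the best $L$-stable risk is $(1+o(1))\sigma^2\log\min\{n,(L-1)^{-2}\}$ as $n\to\infty$ and $L\to1$.

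Near a jump the price is polynomial. For an equidistant design and a $\beta$-smooth curve with added jumps, no 1-stable estimator attains the usual pointwise rate closer to the jumps than $n^{-(\beta+1)/(2\beta+1)}$, up to logarithms. If its integrated risk is to be near optimal as well, this distance becomes $n^{-\min(2,\beta+1)/(2\beta+1)}$. Adaptive window choice achieves $n^{-1}\log n$. An explicit convex penalty attains both exponents when $\beta$ is known and the jumps are separated and have sizes in a known range.

*AMS subject classifications.* Primary 62G08; secondary 62C20.

*Key words and phrases.* Change-point, convex penalty, Lipschitz estimator, optimal transport, pointwise estimation.

## 1. Introduction.

Suppose that we observe

$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the function $f$ is smooth apart from some jumps at unknown places. Two kinds of methods are in common use for recovering $f$.

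Methods of the first kind make decisions. They locate the jumps, as in Korostelev (1987) and Müller (1992), or they select a window by a sequence of tests. Spokoiny (1998) fits a polynomial in the largest, not necessarily symmetric, window whose residuals pass for noise. At distances beyond the order $n^{-1}\log n$ from the jumps, his estimator is essentially as accurate as if their locations were given. See Polzehl and Spokoiny (2003) for images, and Chatterjee, Goswami and Mukherjee (2024) for a recent window rule.

Methods of the second kind shrink. They include soft thresholding of wavelet coefficients [Donoho and Johnstone (1994)], total variation penalties [Mammen and van de Geer (1997)] and trend filtering [Tibshirani (2014)]. Each is least squares with a convex penalty, and hence is stable: a perturbation of the data never causes a larger perturbation of the fit. Lipschitz constraints are also imposed on learned denoisers [Ryu et al. (2019)], and relaxing convexity has been found to improve their accuracy [Goujon, Neumayer and Unser (2024)].

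Spokoiny motivated his procedure by the remark that wavelet-type methods, although optimal in integrated error, perform poorly close to change-points. This raises two questions. Is the weakness a defect of the penalties tried so far, or of all of them? And how much stability must be given up to remove it? We answer in three steps.

1. A Lipschitz constant bounded away from 1 costs only a constant factor in integrated risk and in noise level, whatever the estimation problem (Theorem 3.1). On star-shaped classes, the cost grows at most like $\log(1/(L-1))$ as $L\to1$ (Corollary 3.1).
2. A single jump already produces such a logarithm. We find the best stable risk with its exact asymptotic constant (Theorem 3.2).
3. Locally the loss is a power of $n$. No convex penalty can reproduce the behavior of Spokoiny's estimator near a jump. We determine the best possible behavior up to logarithmic factors (Theorems 4.1 and 4.2).

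The earlier lower bounds known to us mostly concern a particular penalty. Oymak and Hassibi (2016) compute the small-noise risk for a given one. Rojas and Wahlberg (2014) and Fan and Guan (2018) exhibit shortcomings of total variation. Gao, Han and Zhang (2020) show that isotonic least squares is suboptimal for monotone step functions. Closest in spirit is Celentano and Montanari (2022), who bound the error of a large class of convex penalties in linear regression with Gaussian design and exchangeable coefficients. Their results do not address spatial structure or local error. On the positive side, Cohen, DeVore, Petrova and Wojtaszczyk (2022) show that Lipschitz encoders and decoders can match entropy numbers in noiseless approximation. Theorem 3.1 is a statistical counterpart that holds function by function.

Optimal transport has been used for denoising by Dittmer, Schönlieb and Maass (2020), García Trillos and Sen (2023) and Liang (2025). There the aim is to give the residuals or the output a prescribed distribution. Our construction transports between two noisy versions of the signal.

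Section 2 describes the estimators. Section 3 contains the results for a general design, and Section 4 treats the vicinity of jumps for an equidistant design. All proofs are in Section 5.

**1.1. *The model assumptions.*** The design is fixed and the $\xi_i$ are independent $\mathscr N(0,\sigma^2)$ with known $\sigma$. We identify $f$ with the vector $(f(X_i))\in R^n$ and an estimator with a measurable map $T:R^n\to R^n$. By $\|\cdot\|$ we denote the Euclidean norm and by $W$ a standard normal vector. The risk at noise level $u$ is

$$R_u(T,f)=\mathbf E\|T(f+uW)-f\|^2 .$$

Thus $n^{-1}R_\sigma$ is the usual integrated risk over the design.

## 2. Estimation procedures.

**2.1. *Preliminaries.*** Let $L\ge1$. An estimator $T$ is *$L$-stable* if

$$\|T(y)-T(y')\|\le L\|y-y'\|\qquad\text{for all }y,y'\in R^n .$$

For a proper lower semicontinuous convex function $\varphi$, put

$$P_\varphi(y)=\operatorname*{argmin}_g\{\tfrac12\|y-g\|^2+\varphi(g)\}.$$

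Both $P_\varphi$ and $2P_\varphi-I$ are 1-stable, and $P_\varphi(x+\nabla\varphi(x))=x$ wherever the gradient exists; see Moreau (1965) or Bauschke and Combettes (2017). Averages and compositions of 1-stable maps are again 1-stable.

Our lower bounds therefore cover every convex penalty, which may depend in any way on $n$, $\sigma$ and the function class. They need not apply when the penalty is tuned from the data, or to discontinuous rules such as hard thresholding.

**2.2. *A transport estimator.*** Let $\pi$ be a prior with finite support in $R^n$, let $\theta\sim\pi$ be independent of $W$, and put

$$Y=\theta+\sigma W,\qquad U=LY+\theta,\qquad V=LY-\theta .$$

By Brenier's theorem there is a finite convex function $\varphi$ such that $\nabla\varphi(U)$ has the law of $V$. Define

$$T_\pi(y)=P_\varphi(2Ly)-Ly=\tfrac12(2P_\varphi-I)(2Ly). \tag{2.1}$$

This estimator is $L$-stable. The formula is Minty's (1962) correspondence between monotone and nonexpansive maps. If $\nabla\varphi(U)$ were equal to $V$, and not only equal in law, we would have $T_\pi(Y)=\theta$. We shall bound the discrepancy between the two.

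**2.3. *A convex estimator with blurred steps.*** Here $X_i=i/n$. Fix a smoothness $\beta>0$ and a window size $N$.

For $p=0,\dots,N-1$, cut $\{1,\dots,n\}$ after every integer in $[N,n-N]$ that is congruent to $p$ modulo $N$. Let $S_p$ be the orthogonal projector on the vectors which are polynomials of degree less than $\lceil\beta\rceil$ on each block. Put

$$S=N^{-1}\sum_pS_p,\qquad Q=I-S .$$

Let $\chi_k$ be the indicator of $\{i>k\}$. For an integer $1\le w\le N$ and $0<a\le1/4$, define the blurred steps

$$\phi_k=(1-a)\chi_k+\tfrac a2(\chi_{k-w}+\chi_{k+w}),\qquad 6N\le k\le n-6N .$$

Write $\Phi\alpha=\sum_k\alpha_k\phi_k$. The estimator is

$$\hat f=SY+Q\Phi\hat\alpha,\qquad \hat\alpha\in\operatorname*{argmin}_\alpha\Big\{\tfrac12\langle Y-\Phi\alpha,Q(Y-\Phi\alpha)\rangle+\lambda\|\alpha\|_1\Big\}. \tag{2.2}$$

It is computed by solving one lasso problem. Moreover, $\hat f=P_\varphi(Y)$ for the convex penalty

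$$\varphi(g)=\inf\big\{\lambda\|\alpha\|_1+\tfrac12\langle v,(S^+-I)v\rangle:\ g=\Phi\alpha+v,\ v\in\operatorname{range}S\big\},$$

where $S^+$ is the pseudoinverse. Indeed, for fixed $\alpha$ the optimal $v$ is $S(Y-\Phi\alpha)$, and substitution gives (2.2). In particular $\hat f$ is unique and 1-stable, and $\|\hat f\|\le\|Y\|$.

With $a=0$ this would be a total variation penalty with a smooth additive component. The deliberate misfit caused by $a>0$ prevents false steps from appearing away from the true ones.

## 3. Main results.

**3.1. *Stabilization of an arbitrary estimator.*** Put

$$\sigma_-=\frac{\sigma L}{L+1},\qquad \sigma_+=\frac{\sigma L}{L-1},$$

with $\sigma_+=\infty$ if $L=1$. Let $B_\pi(u)=\inf_T\int R_u(T,f)\,\pi(df)$ be the Bayes risk over all estimators. It is nondecreasing in $u$, because one can always add noise to the data.

**PROPOSITION 3.1.** *For every $L\ge1$ and every prior $\pi$ with finite support,*

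$$\int R_\sigma(T_\pi,f)\,\pi(df)\le\frac{4L^2\sigma^2}{L+1}\int_{\sigma_-}^{\sigma_+}B_\pi(u)\,\frac{du}{u^3}. \tag{3.1}$$

The next result removes the prior.

**THEOREM 3.1.** *Let $L>1$.*

(i) *Let $\tilde f_u$, $\sigma_-<u<\sigma_+$, be estimators which are jointly measurable in $u$ and the data. There is an $L$-stable $T$ such that*

$$R_\sigma(T,f)\le\frac{4L^2\sigma^2}{L+1}\int_{\sigma_-}^{\sigma_+}R_u(\tilde f_u,f)\,\frac{du}{u^3}\qquad\text{for all }f\in R^n .$$

(ii) *For every estimator $\tilde f$ there is an $L$-stable $T$ such that*

$$R_\sigma(T,f)\le8\,R_{\sigma_+}(\tilde f,f)\qquad\text{for all }f\in R^n .$$

(iii) *Conversely, for every $L$-stable $T$ and $\sigma\le u<\sigma_+$ there is an estimator $\tilde f$ such that*

$$R_u(\tilde f,f)\le\big[1-L(1-\sigma/u)\big]^{-2}R_\sigma(T,f)\qquad\text{for all }f\in R^n .$$

(iv) *Statement* (ii) *is false if $\sigma_+$ is replaced by a smaller positive number, whatever constant replaces* 8.

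For a class $\mathscr F\subset R^n$, let $M(u,\mathscr F)=\inf_T\sup_{f\in\mathscr F}R_u(T,f)$. Let $M_L(u,\mathscr F)$ be the same infimum over $L$-stable estimators, and put

$$M^*(\sigma,\mathscr F)=\sup_{u\ge\sigma}\ (\sigma/u)^2M(u,\mathscr F).$$

**COROLLARY 3.1.** *For every class $\mathscr F$ and $1<L\le2$,*

$$M_L(\sigma,\mathscr F)\le\Big(4+6\log\frac L{L-1}\Big)M^*(\sigma,\mathscr F). \tag{3.2}$$

*If $\mathscr F$ is star-shaped, then $M^*(\sigma,\mathscr F)=M(\sigma,\mathscr F)$.*

**DISCUSSION 3.1.** Take $L=2$ and let $\tilde f$ be any window selection rule tuned for the noise level $2\sigma$. All its integrated risk bounds pass, up to the factor 8, to a single 2-stable estimator. Since the comparison holds at each $f$, adaptivity in integrated risk is preserved too.

Classes defined by upper bounds on smoothness norms and on the number and sizes of jumps are star-shaped, though usually not convex. The same holds for images with edges. For all of them the constant in (3.2) is independent of the design, its dimension and the sample size.

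These are existence results. We do not claim that $T$ can be computed efficiently, or that it inherits pointwise bounds from $\tilde f$.

**3.2. *A single jump.*** Let $X_1<\dots<X_n$ and $b>0$. Denote by $\mathscr F_b$ the class of vectors $f_\tau$, $\tau=0,\dots,n$, which equal $-b/2$ for $i\le\tau$ and $b/2$ for $i>\tau$. Let $T_L(Y)$ be the nondecreasing least squares fit to $LY$, truncated to $[-b/2,b/2]$. This estimator is $L$-stable.

**THEOREM 3.2.** *For all $n$ we have $M^*(\sigma,\mathscr F_b)\le16\sigma^2$. If $b$ and $\sigma$ are fixed, $n\to\infty$ and $1\le L=L_n\to1$, then*

$$M_L(\sigma,\mathscr F_b)=(1+o(1))\,\sigma^2\log\min\{n,(L-1)^{-2}\},$$

*and this value is attained by $T_L$.*

**DISCUSSION 3.2.** The logarithm in (3.2) thus has the right order. For $L=1$ the theorem says that every convex penalty has maximal risk at least $(1-o(1))\sigma^2\log n$ in a problem whose minimax risk is bounded.

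The proof also shows that, for fixed $L>1$, $T_L$ recovers $f_\tau$ exactly outside $O(\log n)$ design points around the jump, with probability tending to 1. Nothing of this sort is possible for $L=1$, as we show next.

**3.3. *Estimation near a change-point.*** The following inequality holds for any design, in any dimension. One should think of $A$ as the set between two possible positions of a jump, and of $Z$ as the points close to either position, where no accuracy is demanded.

**PROPOSITION 3.2.** *Let $T$ be $L$-stable. Let $g-f=b\,\mathbf 1_A$, where $A$ has $t$ elements and*

$$b\sqrt t\ge4\sigma,\qquad (L-1)\,b\sqrt t\le\sigma .$$

*Let $Z\subset A$ have $z$ elements. Suppose that, both at $f$ and at $g$, the risk $R_\sigma$ is at most $R$ and the mean squared error at each point of $A\setminus Z$ is at most $r$. Then*

$$tr+\frac zt\min\{R,\ b^2z\}\ge\frac{\sigma^2}{64}. \tag{3.3}$$

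Ordinary two-point bounds become void once $f$ and $g$ can be told apart. For $L=1$, inequality (3.3) holds however far apart they are.

## 4. The case of an equidistant design.

Let $X_i=i/n$. Fix $\beta>0$, $0<b_0\le b_1$ and $0<\Delta\le1/4$. Let $\mathscr F$ consist of the functions

$$f(x)=s(x)+\sum_jb^{(j)}\mathbf 1(x>x_j).$$

Here $s$ lies in a fixed ball, centered at zero, of the Hölder space of order $\beta$ on $[0,1]$. The jumps satisfy $b_0\le|b^{(j)}|\le b_1$, and the points $x_j$ are at distance at least $\Delta$ from each other and from 0 and 1. Constants below may depend on these parameters and on $\sigma$. Put

$$h=(n^{-1}\log n)^{1/(2\beta+1)} .$$

We say that an estimator has *radius $\rho$ with constant $C_0$* if

$$\mathbf E_f|\hat f(X_i)-f(X_i)|^2\le C_0h^{2\beta}$$

for every $f\in\mathscr F$ and every $X_i$ at distance more than $\rho$ from all jumps of $f$. By Theorems 4.1 and 4.2 of Spokoiny (1998), adaptive window choice has radius of order $n^{-1}\log n$ and integrated risk $O(h^{2\beta})$.

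**THEOREM 4.1.** *Fix $C_0$. Let $1\le L_n\to1$ and $t_n=\min\{h^{-2\beta},(L_n-1)^{-2}\}$. There is $c>0$ such that, for large $n$, every $L_n$-stable estimator $T$ of radius $\rho$ with constant $C_0$ satisfies*

$$\rho\ge\frac{c\sqrt{t_n}}n,\qquad \sup_{f\in\mathscr F}n^{-1}R_\sigma(T,f)\ge\frac{c\,t_n}{n^2\rho}.$$

*In particular, for a 1-stable estimator,*

$$\rho\ge\frac{c\,h^{\beta+1}}{\log n},\qquad \sup_{f\in\mathscr F}n^{-1}R_\sigma(T,f)\ge\frac{c\,h^{2\beta+2}}{\rho\log^2n}. \tag{4.1}$$

**THEOREM 4.2.** *There is a constant $C$ such that the following holds for large $n$. If $Ch^{\beta+1}\le\rho\le h/\log^3n$, then the parameters of the convex estimator* (2.2) *can be chosen so that it has radius $\rho$ with constant $C$ and*

$$\sup_{f\in\mathscr F}n^{-1}R_\sigma(\hat f,f)\le C\big(h^{2\beta}+h^{2\beta+2}/\rho\big).$$

*The choice depends on $n$, $\rho$, $\sigma$ and the parameters of $\mathscr F$.*

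**DISCUSSION 4.1.** Up to logarithmic factors, the radii compare as follows.

| Estimator | Radius |
|---|---|
| Adaptive window choice | $n^{-1}$ |
| Best 1-stable estimator | $n^{-(\beta+1)/(2\beta+1)}$ |
| Best 1-stable estimator with integrated risk $O(h^{2\beta})$ | $n^{-\min(2,\beta+1)/(2\beta+1)}$ |

For $\beta=2$ these are $n^{-1}$, $n^{-3/5}$ and $n^{-2/5}$. When $\beta>1$, the two goals that Spokoiny's procedure meets together, global accuracy and sensitivity to jumps, are in conflict for every convex penalty.

**DISCUSSION 4.2.** By Theorem 4.1, an $L$-stable estimator of radius $O(n^{-1}\log n)$ must have $L-1\ge c/\log n$. We have matched the local lower bound only for $L=1$. Jumps in derivatives are not treated in this section.

## 5. Proofs.

**5.1. *Some technical results.*** We use four known facts.

**(F1)** [Brenier (1991), McCann (1997).] Let $U$ and $V$ have positive densities $p$ and $q$ on $R^n$ and finite second moments. There is a finite convex $\varphi$ such that $\nabla\varphi(U)$ has the law of $V$, and $\mathbf E\langle U,\nabla\varphi(U)\rangle\ge\mathbf E\langle U,V\rangle$ whatever the joint law of $(U,V)$. Almost everywhere, $p=q(\nabla\varphi)\det\nabla^2\varphi$. Here $\nabla^2\varphi$ is the absolutely continuous part of the distributional Hessian, whose singular part is nonnegative.

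**(F2)** [Guo, Shamai and Verdú (2005).] If $I(u)$ is the mutual information between $\theta\sim\pi$ and $\theta+uW$, then $I(u_1)-I(u_2)=\int_{u_1}^{u_2}B_\pi(u)u^{-3}du$ for $0<u_1<u_2\le\infty$.

**(F3)** [Talagrand (1996).] A law with Kullback divergence $K$ from the standard normal law is within quadratic Wasserstein distance $\sqrt{2K}$ of it.

**(F4)** [Soloff, Guntuboyina and Pitman (2019).] Let $\gamma_1,\dots,\gamma_m$ be independent standard normal variables, let $\bar\gamma_k$ be the mean of the first $k$, and let $\hat\gamma$ be their monotone least squares fit, in either direction. Then $\sum_k\mathbf EF(\hat\gamma_k)=\sum_k\mathbf EF(\bar\gamma_k)$ for every measurable $F\ge0$.

The maximal inequality for the martingale $\exp(ck\bar\gamma_k-c^2k/2)$ also gives, for $c\ge0$,

$$\mathbf P(\bar\gamma_k\ge c\text{ for some }k\ge t)\le e^{-c^2t/2}. \tag{5.1}$$

The next lemma is a standard minimax argument.

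**LEMMA 5.1.** *Let $\varrho:R^n\to[0,\infty]$. Suppose that for every finitely supported $\pi$, some $L$-stable $T$ satisfies $\int R_\sigma(T,f)\,d\pi\le\int\varrho\,d\pi$. Then some $L$-stable $T$ satisfies $R_\sigma(T,f)\le\varrho(f)$ for all $f$.*

PROOF. An $L$-stable $T$ obeys $\|T(f)-f\|\le R_\sigma(T,f)^{1/2}+L\sigma\sqrt n$. By the Arzelà–Ascoli theorem and Fatou's lemma, the $L$-stable maps with $R_\sigma(T,f)\le v<\infty$ form a compact set under locally uniform convergence. It is therefore enough to treat finitely many points $f_1,\dots,f_k$ at which $\varrho$ is finite.

Consider the set of $v\in R^k$ such that some $L$-stable $T$ has $R_\sigma(T,f_i)\le v_i$ for all $i$. This set is closed and convex, and is preserved when coordinates are increased. If it did not contain $(\varrho(f_i))_{i\le k}$, a strictly separating linear functional would have nonnegative coefficients. After normalization these would form a prior violating the hypothesis. □

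**5.2. *Proof of Proposition* 3.1.** We have $2LY=U+V$ and $\theta=U-LY$. Hence

$$\|T_\pi(Y)-\theta\|=\|P_\varphi(U+V)-P_\varphi(U+\nabla\varphi(U))\|\le\|\nabla\varphi(U)-V\|. \tag{5.2}$$

Put $s=L\sigma$ and $\kappa=(L-1)/(L+1)$. Then

$$U=(L+1)\theta+sW,\qquad V=(L-1)\theta+sW=\kappa U+(1-\kappa)sW .$$

Since $\nabla\varphi(U)$ and $V$ have the same second moment and $\kappa\ge0$, (F1) gives

$$\mathbf E\|\nabla\varphi(U)-\kappa U\|^2\le\mathbf E\|V-\kappa U\|^2=(1-\kappa)^2s^2n .$$

Write $\nabla\varphi(U)-V=(\nabla\varphi(U)-\kappa U)-(1-\kappa)sW$ and expand the square. Using $\mathbf E\langle U,W\rangle=sn$, we obtain

$$\mathbf E\|\nabla\varphi(U)-V\|^2\le2(1-\kappa)s\,\big[sn-\mathbf E\langle\nabla\varphi(U),W\rangle\big]. \tag{5.3}$$

The next step is borrowed from the transport proof of (F3); see Cordero-Erausquin (2002). Gaussian integration by parts, conditionally on $\theta$, yields

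$$\mathbf E\langle\nabla\varphi(U),W\rangle\ge s\,\mathbf E\operatorname{tr}\nabla^2\varphi(U).$$

To justify it, multiply the Gaussian density by a smooth cutoff and discard the nonnegative singular part of the Laplacian of $\varphi$. The cutoff can then be removed because $\mathbf E\|\nabla\varphi(U)\|^2<\infty$.

The inequality $1-x\le-\log x$, applied to the eigenvalues, and (F1) give

$$n-\mathbf E\operatorname{tr}\nabla^2\varphi(U)\le-\mathbf E\log\det\nabla^2\varphi(U)=-\mathbf E\log p(U)+\mathbf E\log q(V).$$

Both entropies are finite, since $p$ and $q$ are finite Gaussian mixtures. Given $\theta$, the vectors $U$ and $V$ have the same entropy. The right side therefore equals $I(\sigma_-)-I(\sigma_+)$. As $2(1-\kappa)s^2=4L^2\sigma^2/(L+1)$, the result follows from (5.2), (5.3) and (F2). □

**5.3. *Proof of Theorem* 3.1 *and Corollary* 3.1.** Part (i) follows from (3.1), the bound $B_\pi(u)\le\int R_u(\tilde f_u,f)\,d\pi$ and Lemma 5.1.

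For (ii), use instead $B_\pi(u)\le B_\pi(\sigma_+)\le\int R_{\sigma_+}(\tilde f,f)\,d\pi$. Since $\sigma^2\int_{\sigma_-}^{\sigma_+}u^{-3}du=2/L$, the resulting constant is $8L/(L+1)<8$.

For (iii) we adapt the resolvent identity for proximal maps. Put $\mu=\sigma/u$, so that $L(1-\mu)<1$. Define $\tilde f(y)$ as the fixed point of the contraction $x\mapsto T((1-\mu)x+\mu y)$. It depends continuously on $y$. For $y=f+uW$ it satisfies $\tilde f=T(f+\sigma W+(1-\mu)(\tilde f-f))$. Hence

$$\|\tilde f-f\|\le\|T(f+\sigma W)-f\|+L(1-\mu)\|\tilde f-f\|,$$

which proves (iii).

Suppose that (ii) held with some $u_0<\sigma_+$, and choose $u$ with $\max(u_0,\sigma)<u<\sigma_+$. By (iii), $M(u,\mathscr F)\le CM(u_0,\mathscr F)$ for all classes $\mathscr F$. For two points at distance $D$, the minimax risk at level $u$ lies between $1/4$ and $1$ times $D^2\,\mathbf P(\gamma_1>D/(2u))$. Letting $D\to\infty$ gives a contradiction. This proves (iv).

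For the corollary, let $\pi$ be finitely supported in $\mathscr F$. Then $B_\pi(u)\le\max\{1,(u/\sigma)^2\}M^*$, so the right side of (3.1) is at most

$$\Big[\frac{2(2L+1)}{L+1}+\frac{4L^2}{L+1}\log\frac L{L-1}\Big]M^* .$$

Lemma 5.1, with $\varrho=\infty$ outside $\mathscr F$, gives (3.2). If $\mathscr F$ is star-shaped, translate its center to zero. For $u\ge\sigma$ we then have $(\sigma/u)^2M(u,\mathscr F)=M(\sigma,(\sigma/u)\mathscr F)\le M(\sigma,\mathscr F)$. □

**5.4. *Proof of Theorem* 3.2: *upper bounds.*** Let $\hat\tau$ be the least squares estimate of $\tau$ at noise level $u$. If $\hat\tau\ge\tau+t$, then for some $k\ge t$ the mean of the errors over $(\tau,\tau+k]$ is at most $-b/2$. The other side is symmetric. By (5.1),

$$\mathbf E\|f_{\hat\tau}-f_\tau\|^2=b^2\,\mathbf E|\hat\tau-\tau|\le2b^2\sum_{t\ge1}e^{-b^2t/(8u^2)}\le16u^2 .$$

This proves the first assertion.

From now on we rescale so that $\sigma=1$, and put

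$$\Lambda=\min\{n,(L-1)^{-2}\},\qquad c=(L-1)b/(2L).$$

The nondecreasing fit at $i$ is $\max_{j\le i}\min_{k\ge i}$ of the mean of the data over $[j,k]$. For $i>\tau$ it is thus at least the fit computed from the observations to the right of $\tau$ alone. These have mean $Lb/2$ after multiplication by $L$. The left side is symmetric. By (F4) and the bound $\mathbf E(\gamma_1-x)_+^2\le\frac12e^{-x^2/2}$ for $x\ge0$,

$$R_1(T_L,f_\tau)\le2L^2\sum_{k=1}^n\mathbf E(\bar\gamma_k-c)_+^2\le L^2\sum_{k=1}^n\frac{e^{-c^2k/2}}k\le L^2\log\Lambda+O(1).$$

The same max–min formula and (5.1) show that $T_L$ is exact at all $i\ge\tau+t$ and all $i\le\tau+1-t$ with probability at least $1-2e^{-c^2t/2}$. This is the claim made in Discussion 3.2.

**5.5. *Proof of Theorem* 3.2: *lower bound.*** Let $T$ be $L$-stable.

*Step 1: an inequality for pairs.* Take two signals $g,g'$ and any two vectors $\xi,\xi'$. Put

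$$d=g'-g,\qquad e=T(g+\xi)-g,\qquad e'=T(g'+\xi')-g'.$$

Expand $\|d+e'-e\|^2\le L^2\|d+\xi'-\xi\|^2$ and drop the term $\|e'-e\|^2$. This gives

$$2\langle d,e-L^2\xi\rangle-2\langle d,e'-L^2\xi'\rangle\ge-(L^2-1)\|d\|^2-L^2\|\xi-\xi'\|^2. \tag{5.4}$$

We shall sum (5.4) over pairs of jump locations, with weights that depend on the noise.

*Step 2: the weights.* For $z\in R^m$, let $\Pi=\Pi(z)$ be the projection of $z$ on the cone $\{x_1\ge\dots\ge x_m\ge0\}$. It is the positive part of the nonincreasing fit. Put $p_k(z)=\Pi_k-\Pi_{k+1}\ge0$, with $\Pi_{m+1}=0$. Then $\Pi=\sum_kp_k\mathbf 1_{[1,k]}$, and $\langle z-\Pi,\mathbf 1_{[1,k]}\rangle=0$ whenever $p_k>0$. Consequently, if $\Pi'$ is the sum of any subset of the terms $p_k\mathbf 1_{[1,k]}$, then

$$\langle z,\Pi'\rangle=\langle\Pi,\Pi'\rangle\ge\|\Pi'\|^2. \tag{5.5}$$

Now let $z$ be standard normal. Put

$$a_k=\mathbf Ep_k>0,\qquad K_k=a_k^{-1}\mathbf E\,p_k\log(p_k/a_k),\qquad H_m=\sum_{k\le m}1/k .$$

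We claim that

$$\mathbf E\|\Pi\|^2=H_m/2,\qquad\sum_kka_k\le\sqrt m,\qquad\sum_ka_kK_k\le5H_m. \tag{5.6}$$

The first two relations follow from (F4), since $\sum_kkp_k=\sum_k\Pi_k$. For the third, note that $\sum_kp_k=\Pi_1$ is the positive part of the largest running mean of $z$. Running means form a reversed martingale, so $\mathbf E\Pi_1^2\le4$ by Doob's inequality. Hence $\sum_ka_k\le2$ and $\sum_k\mathbf Ep_k\log p_k\le\sum_k\mathbf Ep_k^2\le4$. Also $a_k\log(1/a_k)\le a_k\log m+1/m$. The third sum is therefore at most $5+2\log m\le5H_m$.

*Step 3: a test vector for each location.* Split the design into $B=\lfloor n/\ell\rfloor$ consecutive blocks of length $\ell$ and a remainder, and assume $B\ge4m$. Let $v_i$ be the indicator of the $i$th block, normalized to unit length. Put $D=b\sqrt\ell$ and $g_j=f_{j\ell}$, so that

$$g_{j+k}-g_j=-D(v_{j+1}+\dots+v_{j+k}).$$

Let $\mathscr J=\{m,\dots,B-m\}$ and let $J$ be its cardinality. For standard normal $\xi$ and $j\in\mathscr J$, define

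$$z^{j,+}=(-\langle\xi,v_{j+i}\rangle)_{i=1}^m,\qquad z^{j,-}=(\langle\xi,v_{j+1-i}\rangle)_{i=1}^m,$$

$$\omega_j=D^{-1}\sum_\pm\ \sum_{k\le m:\ j\pm k\in\mathscr J}p_k(z^{j,\pm})\,(g_{j\pm k}-g_j).$$

The two halves of $\omega_j$ have disjoint supports, so (5.5) gives $\langle\xi,\omega_j\rangle\ge\|\omega_j\|^2$. For the $J-2m$ indices with $2m\le j\le B-2m$, no term is missing and $\mathbf E\|\omega_j\|^2=H_m$. With $e_j=T(g_j+\xi)-g_j$, we have

$$\|e_j\|^2\ge2\langle e_j,\omega_j\rangle-\|\omega_j\|^2\ge\|\omega_j\|^2+2\langle e_j-L^2\xi,\omega_j\rangle. \tag{5.7}$$

*Step 4: summation.* Take expectations in (5.7), sum over $j$, and group the last terms by pairs $j<j+k$ in $\mathscr J$. With $d=g_{j+k}-g_j$, one pair contributes

$$\frac2D\Big[\mathbf E\,p_k(z^{j,+})\langle d,e_j-L^2\xi\rangle-\mathbf E\,p_k(z^{j+k,-})\langle d,e_{j+k}-L^2\xi\rangle\Big].$$

Both $p_k(z^{j,+})/a_k$ and $p_k(z^{j+k,-})/a_k$ are probability densities with respect to the standard normal law, and both have divergence $K_k$. By (F3) and the triangle inequality, there are vectors $\xi,\xi'$ with these two laws and $\mathbf E\|\xi-\xi'\|^2\le8K_k$. Applying (5.4) to them shows that the contribution is at least

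$$-\frac{a_k}D\big[(L^2-1)D^2k+8L^2K_k\big].$$

There are at most $J$ pairs for each $k$. By (5.6),

$$\frac1J\sum_{j\in\mathscr J}R_1(T,g_j)\ge H_m\Big(1-\frac{2m}J-\frac{40L^2}D\Big)-(L^2-1)D\sqrt m .$$

Fix $\ell$ and take $m=\lfloor\Lambda/\log\Lambda\rfloor$. Then $m/J\to0$, $(L^2-1)\sqrt m\to0$ and $H_m/\log\Lambda\to1$. Hence $\liminf M_L/\log\Lambda\ge1-40/D$. Letting $\ell\to\infty$ completes the proof. □

**5.6. *Proof of Proposition* 3.2.** Truncate the $i$th coordinate of $T$ to $[f_i,g_i]$. This preserves $L$-stability and increases no error at $f$ or at $g$. We may thus assume that all errors are at most $b$ in absolute value.

Put $D=b\sqrt t$, $v=t^{-1/2}\mathbf 1_A$ and $\gamma=\langle\xi,v\rangle/\sigma$. The reflected vector $\xi'=\xi-2\sigma\gamma v$ has the same law as $\xi$. Let $e=T(f+\xi)-f$ and $e'=T(g+\xi')-g$.

The event $1\le\gamma\le2$ has probability greater than $1/8$. On it, the two data vectors are at distance $D-2\sigma\gamma\le D-2\sigma$. Therefore

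$$D+\langle v,e'-e\rangle\le L(D-2\sigma)\le D-\sigma .$$

It follows that $\mathbf E\langle v,e\rangle^2+\mathbf E\langle v,e'\rangle^2\ge\sigma^2/16$. On the other hand, splitting $A$ into $Z$ and $A\setminus Z$ and using the Cauchy–Schwarz inequality gives

$$\mathbf E\langle v,e\rangle^2\le\frac2t\big[z\min\{R,b^2z\}+t^2r\big].$$

The same bound holds for $e'$, and (3.3) follows. □

**5.7. *Proof of Theorem* 4.1.** Let $r=C_0h^{2\beta}$ and

$$t=\Big\lfloor\min\Big\{\frac{\sigma^2}{128r},\ \frac{\sigma^2}{b_0^2(L_n-1)^2}\Big\}\Big\rfloor .$$

Then $t\asymp t_n\to\infty$ and $t=o(n)$. With $\tau=\lfloor n/2\rfloor$, the functions $g=b_0\mathbf 1(x>\tau/n)$ and $f=b_0\mathbf 1(x>(\tau+t)/n)$ belong to $\mathscr F$ for large $n$.

Apply Proposition 3.2 with $Z$ the set of points of $A$ within distance $\rho$ of either jump. Then $z\le2n\rho+2$, and

$$z\min\{R,b_0^2z\}\ge\sigma^2t/128,\qquad R=\sup_{f\in\mathscr F}R_\sigma(T,f).$$

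Thus $z\ge c\sqrt t\to\infty$, which implies $z\le3n\rho$ for large $n$. Both assertions follow. For (4.1), substitute $n^{-1}=h^{2\beta+1}/\log n$. □

**5.8. *Proof of Theorem* 4.2.** We solve a restricted problem and verify that its solution also solves (2.2). This is the primal–dual witness method of Wainwright (2009); compare Duval and Peyré (2015).

Take $N=\lceil nh\rceil$ and $w=\lfloor n\rho/4\rfloor$. Then $w\le N/\log^3n$ and $(N^{-1}\log n)^{1/2}\asymp h^\beta$. All estimates below are uniform in $f\in\mathscr F$ and in $\rho$.

*Step 1: the smoother.* The matrix $S$ is symmetric, satisfies $0\le S\le I$, and reproduces polynomials of degree less than $\lceil\beta\rceil$. Its entries vanish for $|i-j|\ge2N$. They are $O(1/N)$, by the usual leverage bound for polynomial regression on equidistant points. In rows $2N<i\le n-2N$ they depend only on $i-j$.

Hence the vectors $Q\phi_k$ are translates of one bounded vector. Each vanishes for $|i-k|>3N$ and is orthogonal to these polynomials. The increments of $S\phi_k$ are $O(1/N)$.

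Write $G(k-k')=\langle\phi_k,Q\phi_{k'}\rangle$. Then

$$|G(k)|\le G(0),\qquad G(k)=G(0)+O(|k|),\qquad G(0)\asymp N. \tag{5.8}$$

The first relation is the Cauchy–Schwarz inequality. The second holds because $\|\phi_k-\phi_{k'}\|_1=|k-k'|$. In the third, the upper bound is clear. For the lower bound, the values of $Q\phi_k$ at $k+i$ and $k-i$ differ by at least $1/2$ when $w<i\le cN$, with $c$ a small constant. So $G(0)\ge\|Q\phi_k\|^2\ge c'N$.

*Step 2: the noise and the parameters.* Put $\zeta=Q(s+\xi)$. Taylor's formula gives $\|Qs\|_\infty=O(h^\beta)$ and $\langle Q\chi_k,s\rangle=O(Nh^\beta)$. By Gaussian tail bounds there is a constant $C_1$, not depending on $a$ or $w$, such that with probability at least $1-n^{-6}$,

$$\|S\xi\|_\infty\le C_1h^\beta,\qquad|\langle\phi_k,\zeta\rangle|\le\nu:=C_1\sqrt{N\log n},\qquad\Big|\sum_{i\in E}\zeta_i\Big|\le C_1\sqrt{\#E\,\log n}. \tag{5.9}$$

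These bounds hold simultaneously for all $k$ and all intervals $E$ of at most $N$ points. Choose

$$a=\frac{20\nu}{b_0w},\qquad\lambda=\Big(\frac{10b_1}{b_0}+4\Big)\nu .$$

Since $\nu/n\asymp h^{\beta+1}$, we have $a\le1/4$ if the constant $C$ in the theorem is large enough. Until the end of Step 6 we work on the event (5.9).

*Step 3: the restricted problem.* Let $\tau_j=\lfloor nx_j\rfloor$. Let $\alpha$ minimize the criterion in (2.2) under two restrictions: $\alpha_k=0$ unless $|k-\tau_j|\le2w$ for some $j$, and $\alpha_kb^{(j)}\ge0$ in the $j$th window. Put

$$c(k)=\langle\phi_k,Q(Y-\Phi\alpha)\rangle .$$

On the support of $\alpha$ we have $c(k)=\lambda\operatorname{sign}\alpha_k$. So $\alpha$ solves (2.2) as soon as $|c(k)|\le\lambda$ for all $k$.

We can write

$$Y-\Phi\alpha=s+\xi+\sum_jd_j,\qquad d_j=b^{(j)}\chi_{\tau_j}-\sum_{|k-\tau_j|\le2w}\alpha_k\phi_k .$$

The vector $d_j$ is constant on each side of the $3w$-neighborhood of $\tau_j$. Hence $\langle\phi_k,Qd_j\rangle=0$ for $|k-\tau_j|>4N$. If $k$ is this far from all jumps, then $|c(k)|\le\nu<\lambda$. Otherwise, for large $n$, just one jump contributes to $c(k)$.

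Fix that jump and drop the index $j$. By symmetry assume that its size $b$ is positive. In its window $c(k)\le\lambda$, with equality when $\alpha_k>0$. With sums taken over the window, put

$$A=\sum_k\alpha_k,\qquad\delta=b-A,\qquad x=\sum_k\alpha_k(\phi_k-\phi_\tau),\qquad\psi=\chi_\tau-\phi_\tau .$$

Then $d=\delta\phi_\tau+b\psi-x$. Both $x$ and $\psi$ vanish for $|i-\tau|>3w$.

The vector $\psi$ equals $-a/2$ on $(\tau-w,\tau]$ and $a/2$ on $(\tau,\tau+w]$. Thus $\langle\chi_k,\psi\rangle=\frac a2(w-|k-\tau|)_+$. It follows that $\Psi(k)=\langle\phi_k,\psi\rangle$ satisfies

$$0\le\Psi(k)\le\Psi(\tau)=(1-a)aw/2,\qquad\Psi(k)=0\ \text{ for }|k-\tau|\ge2w. \tag{5.10}$$

Since $\psi$ sums to zero, $\langle S\phi_k,\psi\rangle=O(aw^2/N)=o(\nu)$. Also $\langle Q\phi_k,x\rangle=O(\sqrt w\,\|x\|)$. For $|k-\tau|\le4N$ we therefore have

$$c(k)=\delta G(k-\tau)+b\Psi(k)+\langle\phi_k,\zeta\rangle+O(\sqrt w\,\|x\|)+o(\nu). \tag{5.11}$$

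If $A=0$, then $x=0$ and $c(\tau)=bG(0)+O(\nu)>\lambda$, which is impossible. Hence $A>0$.

*Step 4: bounds for $x$ and $\delta$.* We have

$$\langle x,Qd+\zeta\rangle=\sum_k\alpha_k\big(c(k)-c(\tau)\big)\ge0,$$

and $\langle x,\psi\rangle\le0$ by (5.10). Consequently

$$\langle x,Qx\rangle\le\delta\langle x,Q\phi_\tau\rangle-b\langle x,S\psi\rangle+\langle x,\zeta\rangle .$$

The left side is at least $(1-O(w/N))\|x\|^2$. On the right, the first term is $O(|\delta|\sqrt w\,\|x\|)$. The second is $O(\nu N^{-1}\sqrt w\,\|x\|)=o(\|x\|)$.

For the third term, let $\tilde x=\sum_k\alpha_k(\chi_k-\chi_\tau)$. Then $x$ is the combination of $\tilde x$ and its shifts by $\pm w$ with weights $1-a$, $a/2$, $a/2$. In particular $\|\tilde x\|\le\|x\|/(1-2a)\le2\|x\|$.

On each side of the jump, $\tilde x$ has constant sign, and its absolute values $y_1\ge y_2\ge\cdots$ decrease with the distance from the jump. By summation by parts and (5.9), the inner product of $\zeta$ with this half of $\tilde x$, or with a shift of it, is at most

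$$C_1\sqrt{\log n}\,\sum_iy_i\big(\sqrt i-\sqrt{i-1}\big)=O(\|\tilde x\|\log n)$$

in absolute value. Altogether, $\|x\|=O(\log n+|\delta|\sqrt w)$.

Now evaluate (5.11) at a point where $\alpha_k>0$. By (5.8),

$$\lambda=\delta G(0)+O(\nu)+O(|\delta|w).$$

Since $w=o(N)$, we conclude that

$$\delta=O(\nu/N),\qquad\|x\|=O(\log n),\qquad\sqrt w\,\|x\|=o(\nu). \tag{5.12}$$

*Step 5: optimality.* Put $\Gamma=\delta G(0)$. By (5.11) and (5.12), for large $n$,

$$|c(k)-\Gamma-b\Psi(k)|\le2\nu\qquad\text{for }|k-\tau|\le2w .$$

At a point of the support this gives $\Gamma\ge\lambda-b_1aw/2-2\nu=2\nu$. Hence $0\le c(k)\le\lambda$ throughout the window.

At $k=\tau$ we have $b\Psi(\tau)\ge7\nu$, which gives $\Gamma\le\lambda-5\nu$. For $2w<|k-\tau|\le4N$, relations (5.8), (5.10) and (5.11) now yield

$$|c(k)|\le\Gamma+2\nu<\lambda .$$

Thus $\alpha$ solves (2.2).

*Step 6: the error.* We have $\hat f-f=S\xi-Qs-\sum_jQd_j$. For each jump,

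$$Qd=\delta Q\phi_\tau-S(b\psi-x)+(b\psi-x).$$

By (5.12), $\|b\psi-x\|_1=O(\nu)$. So the first two terms are $O(\nu/N)=O(h^\beta)$ in every coordinate, as are $S\xi$ and $Qs$.

The last term vanishes at distance more than $\rho$ from the jump. Its squared norm is

$$O(a^2w+\log^2n)=O(\nu^2/w)=O(nh^{2\beta+2}/\rho).$$

There are at most $1/\Delta$ jumps, so both claimed bounds hold on the event (5.9).

Finally, $\|\hat f-f\|\le2\|f\|+\|\xi\|$ always. By the Cauchy–Schwarz inequality, the complementary event contributes $O(n^{-2})$ to $R_\sigma(\hat f,f)$, and hence to each pointwise risk. □
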